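\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\uI}{\underline{I}}
\newcommand{\oI}{\overline{I}}
\newcommand{\plimsup}{\mathop{\mathrm{p}\textrm{-}\mathrm{lim\,sup}}}
\newcommand{\pliminf}{\mathop{\mathrm{p}\textrm{-}\mathrm{lim\,inf}}}

\begin{document}

\title{A Short Proof of the General Capacity-Distortion Formulas of Integrated Sensing and Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity-distortion formulas of Chen, Oechtering, Skoglund and Luo for integrated sensing and communication (ISAC) with general action-dependent states and general channels are revisited. For standard Borel alphabets, one short argument proves the formulas under both the average and the maximal distortion criterion. The encoder chooses the best among its codewords and one extra candidate drawn from the target distribution. This choice is never worse than the target, and a symmetry argument shows that the extra candidate is rarely chosen. The resulting codes are deterministic, and the average distortion formula is obtained without the original assumption that the distortion function is uniformly bounded.
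\end{abstract}

\section{Introduction}
In integrated sensing and communication (ISAC), a single signal carries a message to a receiver and probes the state of the channel. When the state is estimated at the transmitter from a feedback signal, the tradeoff between rate and distortion was determined for memoryless channels in \cite{kobayashi,ahmadipour}. Chen, Oechtering, Skoglund and Luo \cite{chen} treated arbitrary state and channel distributions. Their model has noncausal side information as in \cite{gelfand} and action-dependent states as in \cite{weissman}. Their main results \cite[Theorems 1 and 2]{chen} express the capacity under average and maximal distortion constraints by the information-spectrum quantities of \cite{verduhan,han}.

The difficulty in the direct part is that the codeword selected by the encoder does not have the distribution that appears in the formula. The proof in \cite{chen} deals with this by extending Tan's analysis of the general Gel'fand-Pinsker channel \cite{tan}, which adapts Wyner's piggyback coding lemma \cite{wyner}. Sets of good codewords are defined through Markov's inequality, and a covering estimate shows that the codebook meets them. For average distortion, a covering estimate is then integrated over all distortion levels, and this step uses a uniformly bounded distortion function. Maximal distortion is handled by a second encoder with its own analysis.

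For the Gel'fand-Pinsker channel without actions and sensing, there are also proofs by a one-shot covering lemma \cite{verdu}, by stochastic likelihood coding \cite{yassaee}, and by channel simulation \cite{watanabe}. The shortest one known to us is due to Li and Anantharam \cite{li}. It uses a Poisson process as the codebook, obtains the target distribution exactly from the mapping theorem for such processes, and bounds the error by the Poisson matching lemma.

In this paper, we observe that the selected codeword need not have the target distribution, even approximately. It only has to be as good as one sample from that distribution. We give each candidate a single cost that combines decoding failure and distortion, and let the encoder minimize this cost over its $L$ codewords \emph{and one sample from the target distribution}. The minimum is at most the cost of that sample. The decoder does not know the sample, so its selection is counted as an error. After a change of measure, however, it is one of $L+1$ i.i.d.\ candidates, and it is strictly the best with probability at most $1/(L+1)$. This observation and a union bound give the direct part under both criteria. The good sets, the covering estimates and the integration over distortion levels all disappear, and no simulation or matching lemma takes their place. The proof holds for all standard Borel alphabets and needs no bound on the distortion function.

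Several ingredients are borrowed. The subcodebooks and the threshold decoder are those of \cite{tan,chen}, and scoring a codeword by a conditional failure probability follows \cite{wyner,verdu,tan,chen}. Merging two constraints into a weighted sum is the usual Lagrangian device. Ranks of random codewords were used for lossy compression by Elkayam and Feder \cite{elkayam20,elkayam26}. The count $1/(L+1)$ is classical and appears, for example, in the analysis of best-of-$N$ sampling \cite{beirami}. In that setting, the best sample has also been compared with a target distribution through the tail of a likelihood ratio \cite{huang,sriraman}. The converse is the argument of Verd\'u and Han \cite{verduhan}, as applied in \cite{tan,chen}. Our contribution is the encoder with the extra candidate and the resulting direct part.

Section \ref{sec: model} fixes the notation and the model. Section \ref{sec: results} states the two formulas, Section \ref{sec: proof} proves them together, and Section \ref{sec: conclusion} concludes.

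\section{Models and Definitions}\label{sec: model}
\subsection{Notations}
Capital letters stand for random variables, lowercase letters for their values, and bold letters for sequences such as $\bs{X}=\{X^n\}_{n\ge1}$. Logarithms are natural, $[i:j]=\{i,\dots,j\}$, and $\mathbb{I}\{\cdot\}$ is an indicator. All maps are measurable. The abstract alphabets of \cite{chen} are understood as standard Borel spaces, the usual setting in which the conditional distributions in the formulas exist. This includes all countable, Euclidean and Polish alphabets. Besides basic measure theory, we use only the following sampling fact \cite[Lemma 3.22]{kallenberg}: for every probability kernel $P_{X|W}$ into a standard Borel space, there is a map $\phi$ such that $\phi(w,T)\sim P_{X|W}(\cdot|w)$ for every $w$ when $T$ is uniform on $[0,1]$.

The likelihood ratio of two probability measures $P,Q$ is $\rho=dP/dQ:=p/(1-p)\in[0,\infty]$, where $p$ is the density of $P$ with respect to $P+Q$. Absolute continuity is not required. Directly from the definition, for every event $\mathcal{B}$ and every $K>0$,
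\begin{align}
  \int_{\mathcal{B}}\rho\,dQ&\le P(\mathcal{B}),\label{eq: mass}\\
  P(\mathcal{B}\cap\{\rho\le K\})&\le K\,Q(\mathcal{B}).\label{eq: change}
\end{align}
We write
\begin{align*}
  \rho_{U;V}=\frac{dP_{UV}}{d(P_U\times P_V)},\qquad \rho_{U;S|A}=\frac{dP_{ASU}}{d(P_{AS}P_{U|A})}.
\end{align*}
A ratio written without arguments is evaluated at the random variables in its subscript.

\begin{definition}[\cite{han}]
For random variables $G_n$ with values in $[-\infty,\infty]$, let $\plimsup G_n=\inf\{\beta:\Pr\{G_n>\beta\}\to0\}$ and $\pliminf G_n=-\plimsup(-G_n)$. The spectral mutual information rates used below are
\begin{align*}
  \uI(\bs{U};\bs{V})=\pliminf_{n\to\infty}\frac1n\log\rho_{U^n;V^n},\qquad
  \oI(\bs{U};\bs{S}|\bs{A})=\plimsup_{n\to\infty}\frac1n\log\rho_{U^n;S^n|A^n}.
\end{align*}
\end{definition}
Both rates are nonnegative, because \eqref{eq: change} gives $P\{\rho\le e^{-n\gamma}\}\le e^{-n\gamma}$ for every $\gamma>0$.

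\subsection{Models}
The model of \cite{chen} is specified, for each $n$, by arbitrary kernels $P_{S_e^nS^nS_d^n|A^n}$ and $P_{Y^nZ^n|X^nS^n}$ and by a distortion function $d_n:\mathcal{S}^n\times\hat{\mathcal{S}}^n\to[0,\infty)$. An action $A^n$ produces the state $S^n$, the encoder's side information $S_e^n$ and the decoder's side information $S_d^n$. An input $X^n$ then produces the output $Y^n$ and the feedback $Z^n$. We abbreviate the decoder's observation as $V^n=(Y^n,S_d^n)$.

\begin{definition}\label{def: code}
A code of length $n$ has a finite message set $\mathcal{M}_n$ and four deterministic maps. For a message $M$ uniform on $\mathcal{M}_n$,
\begin{itemize}
  \item the action encoder chooses $A^n=f_A(M)$;
  \item the message encoder sends $X^n=f(M,S_e^n)$;
  \item the decoder outputs $h(V^n)$;
  \item the state estimator outputs $\hat S^n=g_n(X^n,A^n,S_e^n,Z^n)$.
\end{itemize}
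Its error probability is $P_{e,n}=\Pr\{h(V^n)\ne M\}$.
\end{definition}

For $D\in[0,\infty)$, the average and the maximal distortion constraint are, respectively,
\begin{align}
  \limsup_{n\to\infty}\frac1n\E[d_n(S^n,\hat S^n)]&\le D,\label{eq: average}\\
  \plimsup_{n\to\infty}\frac1n d_n(S^n,\hat S^n)&\le D.\label{eq: maximal}
\end{align}

\begin{definition}
A pair $(R,D)$ is $a$-achievable if, for each $\epsilon>0$, some sequence of codes satisfies \eqref{eq: average} together with
\begin{align*}
  \liminf_{n\to\infty}\frac1n\log|\mathcal{M}_n|\ge R,\qquad\limsup_{n\to\infty}P_{e,n}\le\epsilon.
\end{align*}
The supremum of such $R$ is $C_a(D)$. Replacing \eqref{eq: average} by \eqref{eq: maximal} defines $m$-achievability and $C_m(D)$.
\end{definition}

\begin{remark}
The estimator in Definition \ref{def: code} is the one in the distortion constraints of \cite{chen}. The list of maps in \cite[Definition 3]{chen} lets it depend on $(M,S_e^n,Z^n)$ instead. The Appendix checks that the two conventions give the same capacities.
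\end{remark}

\section{Main Results}\label{sec: results}
Consider processes $(\bs{A},\bs{U},\bs{S}_e,\bs{S},\bs{S}_d,\bs{X},\bs{Y},\bs{Z})$ whose distribution at each $n$ has the form
\begin{align}
  P_{A^n}P_{S_e^nS^nS_d^n|A^n}P_{U^n|A^nS_e^n}P_{X^n|U^nS_e^n}P_{Y^nZ^n|X^nS^n},\label{eq: law}
\end{align}
where the auxiliary variable $U^n$ may take values in any standard Borel space. Let $\mathcal{P}_D$ be the set of such processes for which some estimators $\hat S^n=g_n(X^n,A^n,S_e^n,Z^n)$ satisfy \eqref{eq: average}, and define $\bar{\mathcal{P}}_D$ in the same way from \eqref{eq: maximal}. An empty supremum, and a difference in which $+\infty$ is subtracted, are read as $-\infty$.

\begin{theorem}\label{the: average}
For standard Borel alphabets, arbitrary state and channel kernels, and arbitrary nonnegative distortion functions,
\begin{align*}
  C_a(D)&=\sup_{\mathcal{P}_D}\left[\uI(\bs{A},\bs{U};\bs{Y},\bs{S}_d)-\oI(\bs{U};\bs{S}_e|\bs{A})\right]
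  =\sup_{\mathcal{P}_D}\left[\uI(\bs{U};\bs{Y},\bs{S}_d)-\oI(\bs{U};\bs{S}_e|\bs{A})\right].
\end{align*}
\end{theorem}

\begin{theorem}\label{the: maximal}
Under the same assumptions,
\begin{align*}
  C_m(D)&=\sup_{\bar{\mathcal{P}}_D}\left[\uI(\bs{A},\bs{U};\bs{Y},\bs{S}_d)-\oI(\bs{U};\bs{S}_e|\bs{A})\right]
  =\sup_{\bar{\mathcal{P}}_D}\left[\uI(\bs{U};\bs{Y},\bs{S}_d)-\oI(\bs{U};\bs{S}_e|\bs{A})\right].
\end{align*}
\end{theorem}

\begin{remark}
These are Theorems 1 and 2 of \cite{chen}, except that the first is stated there only for $d_n/n\le D_{max}<\infty$. Theorem \ref{the: average} shows that neither this bound nor uniform integrability is needed (compare \cite[Remark 1]{chen}). For instance, it applies to a Gaussian state under squared error.
\end{remark}

\begin{remark}
Section \ref{sec: proof} never changes the estimator. Hence both theorems also hold when the maps $g_n$ are prescribed in advance for the codes and the processes alike.
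\end{remark}

\section{Proof of Theorems \ref{the: average} and \ref{the: maximal}}\label{sec: proof}
We first write the two constraints in the common form
\begin{align}
  \limsup_{n\to\infty}\E[\Delta_n(S^n,\hat S^n)]\le b\label{eq: loss}
\end{align}
with a nonnegative loss $\Delta_n$. For \eqref{eq: average}, take $\Delta_n=d_n/n$ and $b=D$. For \eqref{eq: maximal}, take $\Delta_n=\min\{1,(d_n/n-D)^+\}$ and $b=0$. This is equivalent to \eqref{eq: maximal} because, for $0<t\le1$,
\begin{align*}
  t\Pr\{d_n/n>D+t\}\le\E[\Delta_n]\le t+\Pr\{d_n/n>D+t\}.
\end{align*}
It is therefore enough to prove the formulas under \eqref{eq: loss}.

\subsection{A One-Shot Bound}
In this subsection $n$ is fixed and omitted from the notation.

\begin{lemma}\label{lem: one-shot}
Let $(A,U,S_e,S,S_d,X,Y,Z)$ have a distribution of the form \eqref{eq: law}, and let $V=(Y,S_d)$. Fix an estimator $g$, a loss $\Delta\ge0$, and a decoding metric $q(a,u,v)\in[0,\infty]$ such that
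\begin{align}
  \E[q(A,U,v)]\le1\quad\text{for every }v.\label{eq: metric}
\end{align}
For all integers $N,L\ge1$ and reals $J,K,\theta>0$, there is a code with $N$ messages and estimator $g$ whose error probability $P_e$ and expected loss $\Delta_{\mathrm{code}}$ satisfy
\begin{align}
  P_e+\theta\Delta_{\mathrm{code}}\le\theta\,\E[\Delta(S,g(X,A,S_e,Z))]+\delta,\label{eq: one-shot}
\end{align}
where
\begin{align*}
  \delta=\Pr\{q(A,U,V)\le J\}+\Pr\{\rho_{U;S_e|A}>K\}+\frac{K}{L+1}+\frac{(N-1)L}{J}.
\end{align*}
\end{lemma}

\begin{proof}
For every $(a,s_e,u)$, define the cost
\begin{align*}
  c(a,s_e,u)=\E\left[\mathbb{I}\{q(a,u,V)\le J\}+\theta\Delta(S,g(X,a,s_e,Z))\,\middle|\,A=a,S_e=s_e,U=u\right]\in[0,\infty].
\end{align*}
The expectation is computed by drawing $(S,S_d)\sim P_{SS_d|AS_e}(\cdot|a,s_e)$ and $X\sim P_{X|US_e}(\cdot|u,s_e)$ independently and applying the channel. Let $\psi$ and $\phi$ be sampling maps for $P_{U|AS_e}$ and $P_{X|US_e}$, respectively.

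\emph{Codebook Generation.} Independently for each $m\in[1:N]$, draw $A(m)\sim P_A$ and then codewords $U(m,1),\dots,U(m,L)$ i.i.d.\ from $P_{U|A}(\cdot|A(m))$. The codebook also contains two numbers $T_1,T_2$, uniform on $[0,1]$ and independent of each other and of the rest.

\emph{Encoding.} For message $m$, take the action $A(m)$. After observing $s_e$, form the extra candidate $U(m,0)=\psi(A(m),s_e,T_1)$. Let $l^*$ be the largest index in $[0:L]$ that minimizes $c(A(m),s_e,U(m,l))$, and send $\phi(U(m,l^*),s_e,T_2)$.

\emph{Decoding.} After observing $v$, output the smallest $m$ such that $q(A(m),U(m,l),v)>J$ for some $l\in[1:L]$. Output $1$ if there is none.

Each realization of the codebook gives a deterministic code.

\emph{Error and Distortion Analysis.} Fix the transmitted message $m$, and let all probabilities include the random codebook. Write $A=A(m)$, $U_l=U(m,l)$ and $c_l=c(A,S_e,U_l)$, and let $\tilde X,\tilde V,\tilde Z$ be the input, the decoder's observation and the feedback produced by the code. The tuple $W=(A,S_e,U_0,\dots,U_L)$ has the distribution
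\begin{align*}
  P=P_{AS_eU}(da,ds_e,du_0)\prod_{l=1}^LP_{U|A}(du_l|a).
\end{align*}
Decoding is correct unless one of the following events occurs:
\begin{align*}
  \mathcal{E}_1&=\{l^*=0\}=\{c_0<\min(c_1,\dots,c_L)\},\\
  \mathcal{E}_2&=\{q(A,U_{l^*},\tilde V)\le J\},\\
  \mathcal{E}_3&=\{q(A(m'),U(m',l),\tilde V)>J\text{ for some }m'\ne m,\ l\in[1:L]\}.
\end{align*}

For $\mathcal{E}_1$, compare $P$ with $Q=P_{AS_e}(da,ds_e)\prod_{l=0}^LP_{U|A}(du_l|a)$. Under $Q$, the costs $c_0,\dots,c_L$ are i.i.d.\ given $(A,S_e)$. At most one of them is strictly smaller than all the others, so $Q(\mathcal{E}_1)\le1/(L+1)$ by symmetry. Since $dP/dQ=\rho_{U;S_e|A}(a,s_e,u_0)$, inequality \eqref{eq: change} gives
\begin{align}
  \Pr\{\mathcal{E}_1\}\le\Pr\{\rho_{U;S_e|A}>K\}+\frac{K}{L+1}.\label{eq: E1}
\end{align}

The event $\mathcal{E}_2$ is treated together with the loss. Given $W$, the index $l^*$ is fixed, $(S,S_d)$ has the distribution $P_{SS_d|AS_e}(\cdot|A,S_e)$, and $T_2$ is uniform and independent of $(S,S_d)$. This is the experiment that defines $c(A,S_e,U_{l^*})$. Hence
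\begin{align}
  \Pr\{\mathcal{E}_2\}+\theta\,\E[\Delta(S,g(\tilde X,A,S_e,\tilde Z))]&=\E[c_{l^*}]\overset{(a)}{\le}\E[c_0]\notag\\
  &\overset{(b)}{=}\Pr\{q(A,U,V)\le J\}+\theta\,\E[\Delta(S,g(X,A,S_e,Z))],\label{eq: E2}
\end{align}
where $(a)$ holds because $l^*$ is a minimizer, and $(b)$ because $(A,S_e,U_0)\sim P_{AS_eU}$.

For $\mathcal{E}_3$, each pair $(A(m'),U(m',l))$ with $m'\ne m$ and $l\ge1$ has the distribution $P_{AU}$ and is independent of $\tilde V$. By \eqref{eq: metric}, Markov's inequality and the union bound,
\begin{align}
  \Pr\{\mathcal{E}_3\}\le\frac{(N-1)L}{J}.\label{eq: E3}
\end{align}

Add \eqref{eq: E1}--\eqref{eq: E3} and average over $m$. This gives \eqref{eq: one-shot} on average over the codebook, and therefore for at least one codebook.
\end{proof}

\subsection{Direct Part}
Fix a process of the form \eqref{eq: law} and estimators $g_n$ satisfying \eqref{eq: loss}. Take $q_n=\rho_{A^nU^n;V^n}$ for the first expression in the theorems, and $q_n=\rho_{U^n;V^n}$ for the second. Applying \eqref{eq: mass} to events that depend only on $v$ shows that \eqref{eq: metric} holds for $P_{V^n}$-almost every $v$. Set $q_n=0$ at the remaining $v$, which does not change the distribution of $q_n(A^n,U^n,V^n)$.

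Let $\uI=\pliminf\frac1n\log q_n(A^n,U^n,V^n)$ and $\oI=\oI(\bs{U};\bs{S}_e|\bs{A})$, and let $R<\uI-\oI$ be any real number. Choose reals $\alpha<\uI$, $\beta>\oI$ and $\gamma>0$ with $R=\alpha-\beta-2\gamma$. Given $\epsilon>0$, apply Lemma \ref{lem: one-shot} with
\begin{align*}
  N=\lceil e^{nR}\rceil,\quad L=\lfloor e^{n(\beta+\gamma)}\rfloor,\quad J=e^{n\alpha},\quad K=e^{n\beta},\quad\theta=\frac{\epsilon}{1+b}.
\end{align*}
Here $L\ge1$ because $\beta>0$. The two probabilities in $\delta$ tend to zero by the choice of $\alpha$ and $\beta$, and each of the other two terms is at most $e^{-n\gamma}$. We obtain codes of rate at least $R$ with
\begin{align*}
  \limsup_{n\to\infty}\left(P_{e,n}+\theta\Delta_{\mathrm{code},n}\right)\le\theta b.
\end{align*}
Both summands are nonnegative, so $\limsup P_{e,n}\le\epsilon$ and $\limsup\Delta_{\mathrm{code},n}\le b$. Thus $(R,D)$ is achievable, and the capacity is at least each of the two suprema.

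\subsection{Converse Part}
Let $(R,D)$ be achievable. For each $k\ge1$, take a sequence of codes for $\epsilon=1/k$. There are $n_1<n_2<\cdots$ such that, for $n\ge n_k$, the $k$th sequence has rate at least $R-1/k$, error probability at most $2/k$ and expected loss at most $b+1/k$. Using the $k$th sequence for $n_k\le n<n_{k+1}$ gives one sequence of codes that satisfies \eqref{eq: loss}, $P_{e,n}\to0$ and $\liminf\frac1n\log|\mathcal{M}_n|\ge R$.

Put $U^n=M$. The states depend on $M$ only through $A^n$, so the variables of the code have a distribution of the form \eqref{eq: law} with $P_{U^n|A^nS_e^n}=P_{M|A^n}$. This process is admissible in the suprema, and $\oI(\bs{U};\bs{S}_e|\bs{A})=0$. As $A^n$ is a function of $M$,
\begin{align*}
  \rho_{A^nU^n;V^n}=\rho_{U^n;V^n}=|\mathcal{M}_n|\,P_{M|V^n}(M|V^n).
\end{align*}
For every $\gamma>0$,
\begin{align*}
  \Pr\{P_{M|V^n}(M|V^n)\le e^{-n\gamma}\}
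  &\le P_{e,n}+\Pr\{M=h(V^n),\ P_{M|V^n}(h(V^n)|V^n)\le e^{-n\gamma}\}\\
  &\le P_{e,n}+e^{-n\gamma}\to0,
\end{align*}
where the second inequality follows by conditioning on $V^n$. Therefore $\uI(\bs{A},\bs{U};\bs{V})=\uI(\bs{U};\bs{V})\ge R$, and both suprema are at least $R$. This proves Theorems \ref{the: average} and \ref{the: maximal}.\hfill\qedsymbol

\begin{remark}
The extra candidate is also what removes the boundedness assumption. It serves as a fallback, like the reference word in lossy source coding \cite[Ch.~5]{han}. Unlike that word, it may depend on $S_e^n$, because the estimator sees the input itself and does not need it to come from a codeword. Falling back may lose the message, but it adds nothing to the right-hand side of \eqref{eq: E2}.
\end{remark}

\section{Conclusion}\label{sec: conclusion}
For standard Borel alphabets, both general capacity-distortion formulas of \cite{chen} follow from one one-shot bound and the Verd\'u-Han converse, with deterministic codes and arbitrary nonnegative distortion functions. The bound is designed for a short proof of the capacity formulas, and no improvement on second-order bounds such as those of \cite{li} is claimed.

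\appendix[Estimators That Know the Message]
We omit $n$. Since $X$ and $A$ are functions of $(M,S_e)$, every estimator in Definition \ref{def: code} is a function of $(M,S_e,Z)$. Conversely, take a code with an estimator $g'(m,s_e,z)$. Given $M=m$ and $S_e=s_e$, the pair $(S,Z)$ has the distribution
\begin{align*}
  P_{S|AS_e}(ds|f_A(m),s_e)\,P_{Z|XS}(dz|f(m,s_e),s).
\end{align*}
Let $\lambda(m,s_e)$ be the expectation of $\Delta(S,g'(m,s_e,Z))$ under this distribution, with $\Delta$ as in \eqref{eq: loss}. Let $m^*(x,a,s_e)$ be the smallest minimizer of $\lambda(\cdot,s_e)$ in the finite set $\{m:f(m,s_e)=x,\ f_A(m)=a\}$, or $1$ if this set is empty, and define
\begin{align*}
  g(x,a,s_e,z)=g'(m^*(x,a,s_e),s_e,z).
\end{align*}
All messages in that set give the same distribution of $(S,Z)$. Hence the expected loss of $g$ is $\E[\lambda(m^*(X,A,S_e),S_e)]\le\E[\lambda(M,S_e)]$, and the right-hand side is the expected loss of $g'$. Replacing $g'$ by $g$ thus preserves \eqref{eq: loss}, the rate and the error probability.

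\end{document}
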